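\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{The}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ }
\newcommand{\epf}{\hspace*{\fill}\rule{1.8mm}{2.5mm}\medskip}

\begin{document}

\title{\textbf{The Worst Service Time Distribution for the Mean-Field Supermarket Model with Two Choices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A general service time distribution in a load balancing model is often replaced by a phase-type (PH) distribution with the same first few moments. In this paper, we ask what those moments guarantee. We consider the mean-field fixed point of the supermarket model with two choices and first-come-first-served queues, at any load below one. We first show that the expected sojourn time is monotone in the increasing concave order of the stationary excess of the service time. We deduce that, for a given mean and variance, the unique worst distribution is the two-point distribution with an atom at zero, and we find the exact range of the expected sojourn time. Prescribing the third moment as well does not lower the supremum. Finally, we show that the PH distribution of order 2 fitted to three moments can underestimate the expected sojourn time by an arbitrarily large factor.
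\end{abstract}

\section{Introduction}

A dispatcher in a large server farm can balance the load cheaply by sampling two servers for each job and choosing the one with the shorter queue. The resulting delay depends on the distribution of the service times, of which an operator may know only a few moments. It is therefore useful to know how large the delay can be when nothing else is given.

The standard model of this scheme, with $d$ sampled servers, is the \emph{supermarket model}. For exponential service times its fixed point was found by Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and by Mitzenmacher \cite{Mit}. For first-come-first-served (FCFS) queues and service times with decreasing hazard rate, Bramson, Lu and Prabhakar \cite{BLP12} proved that the stationary queue lengths converge to a mean-field fixed point, and in \cite{BLP13} they studied its tail. Agarwal and Ramanan \cite{AR} characterized the fixed point for a wide class of service densities, proved its uniqueness for $d=2$, and observed numerically that heavier tails give longer waits. Earlier, Li, Lui and Wang \cite{LLW} had studied PH service times. They asked how many moments are needed for an accurate expected sojourn time, and proposed to replace a general distribution by the PH distribution of order 2 that Telek and Heindl \cite{TH} fit to three moments.

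That proposal leads to the question of this paper: \emph{which service time distribution with the given moments is the worst one, and how far from it can the fitted distribution be?} We answer it for the mean-field fixed point with $d=2$, at every load $\rho\in(0,1)$. Let the service time have mean $1$ and second moment $M>1$, and let $\T(G)$ be the expected sojourn time at the fixed point when the service time distribution is $G$. We prove that
\[
\T(G_{\det})<\T(G)\leq \T(G_M^{*}),
\]
where $G_{\det}$ is the unit mass at $1$, and $G_M^*$ has mass $1/M$ at $M$ and the remaining mass at $0$. Every value in this interval occurs, and only $G_M^*$ attains the maximum. The supremum stays the same when the third moment is also prescribed. In contrast, for $M>2$ the prediction of the order 2 fit decreases with the third moment, down to the value for exponential service. The ratio of the true value to the prediction is unbounded.

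Extremal problems of this kind have a long history for classical queues. Whitt \cite{Whitt} treated the interarrival distribution of the GI/M/1 queue. For the M/G/$K$ queue, Gupta, Harchol-Balter, Dai and Zwart \cite{GHDZ} showed that two moments cannot give an accurate mean wait. Gupta and Osogami \cite{GO} conjectured that the tight moment bounds for that queue come from the extremal distributions of the Markov--Krein theorem. Our Theorem \ref{T2} proves the two-moment analogue of their conjecture for the mean-field supermarket model with two choices. Such statements are not automatic: van Leeuwaarden \cite{vL} recently refuted the two-point conjecture for the GI/GI/1 queue. We know of no earlier tight moment bounds for the supermarket model. The difficulty is that changing $G$ changes the arrival rate at every queue length, and the comparison does not hold level by level. We collect this feedback in a system of adjoint equations and prove that its solution is monotone.

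Section 2 gives the fixed point equations and their basic properties. Section 3 proves the comparison theorem. Section 4 derives the extremal distributions and the behavior of the order 2 fit. Section 5 contains two numerical examples, and Section 6 lists what remains open.

\section{Supermarket Model}

In this section, we express the fixed point through a pure birth process and record the properties needed later.

Customers arrive at $n$ servers in a Poisson stream of rate $n\rho$, where $0<\rho<1$. Each customer samples two servers at random and joins the shorter queue, with ties broken at random. Service is FCFS. The service times are independent copies of a random variable $S\geq0$ with distribution $G$. \emph{Every service time distribution in this paper has mean one.} We put $\Gb(t)=P(S>t)$, and let $A$ be the stationary excess of $S$, which has density $\Gb$.

Let $s_k$ be the fraction of queues with at least $k$ customers in the mean-field equilibrium. A queue of length $k$ receives customers at rate
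\[
\lambda_k=\rho\,\frac{s_k^2-s_{k+1}^2}{s_k-s_{k+1}}=\rho(s_k+s_{k+1}).
\]
An arrival finds at least $k$ customers with probability $s_k^2$, and a departure leaves at least $k$ with the same probability. So during one service the queue length is a pure birth process $X_t$ with birth rates $\lambda_k=\rho(s_k+s_{k+1})$ and initial distribution
\[
X_0\geq1,\qquad P(X_0\geq k)=s_k^2\quad(k\geq2).
\]
We take $X$ independent of $S$ and $A$. The elapsed service time at a busy server is distributed as $A$. The \emph{fixed point} is therefore defined as a nonnegative nonincreasing solution of
\begin{equation}
s_1=\rho,\qquad s_k=\Phi_k(s;G):=\rho P(X_A\geq k)\quad(k\geq2), \label{fp}
\end{equation}
and, in accordance with Little's law, the \emph{expected sojourn time} is
\[
\T(G)=\frac1\rho\sum_{k\geq1}s_k .
\]

Equations (\ref{fp}) are those of \cite[Theorem 3.3]{AR}, whose function $r_k(t)$ is our $\rho P(X_t\geq k)$. They make sense for every $G$, including distributions with atoms. All our results concern these equations. Their solution is the limit of the stationary $n$-server queue length distribution when $G$ has decreasing hazard rate \cite{BLP12}; we make no claim about that limit for other $G$.

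\begin{Rem}
For a PH representation $(\alpha,T)$ with exit vector $T^0$, the vectors $\pi_k=\rho\int_0^\infty P(X_t\geq k)\alpha e^{Tt}dt$ satisfy
\[
\lambda_{k-1}(\pi_{k-1}-\pi_k)+\pi_kT+\pi_{k+1}T^0\alpha=0\qquad(k\geq2).
\]
The equations in \cite{LLW} have Hadamard powers in the arrival term instead. Those count only samples whose servers are all in the same phase, and the resulting formula depends on the representation. For example, for two parallel phases of equal rate at load $1/3$ it gives $s_2=1/54$, although the service time is exponential and $s_2=1/27$. We do not use that formula, and we evaluate every distribution, fitted or not, by (\ref{fp}).
\end{Rem}

Note that $\Phi_k$ depends only on $s_1,\ldots,s_k$. To differentiate it, let $W$ be a function of the level that is eventually constant, and put $U_i(t)=E_i[W(X_t)]$, where the subscript is the starting level. Then $E[W(X_t)]=U_1(t)+\sum_{k\geq2}s_k^2\,(U_k-U_{k-1})(t)$. With the initial distribution held fixed, the variation of constants formula gives
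\begin{equation}
\frac{\partial}{\partial\lambda_i}E[W(X_t)]=\int_0^tP(X_x=i)\,(U_{i+1}-U_i)(t-x)\,dx. \label{duh}
\end{equation}
This is bounded by a constant times $1/\lambda_i$, uniformly in $t$. If $W$ is nondecreasing, then $U_{i+1}\geq U_i$. Hence $\Phi_k$ is continuously differentiable in $s_2,\ldots,s_k$, with nonnegative partial derivatives, wherever $s_{k-1}>0$.

Under regularity assumptions on $G$, the uniqueness in the next proposition is \cite[Proposition 4.2]{AR}. We give a proof that covers atoms and yields a derivative bound.

\begin{Pro}\label{P1}
The fixed point exists, is unique, and is positive and strictly decreasing. At the fixed point, $\partial\Phi_k/\partial s_k<1$ for $k\geq2$, and
\begin{equation}
P(X_S\geq k+1)=s_k^2\qquad(k\geq1). \label{flow}
\end{equation}
\end{Pro}

\pf Suppose that $s_1>\cdots>s_{k-1}>0$ solve the equations up to level $k-1$, and regard $s_k\in[0,s_{k-1}]$ as a variable. At $s_k=0$ we have $\Phi_k>0$, and at $s_k=s_{k-1}$ we have $\Phi_k<\rho P(X_A\geq k-1)=s_{k-1}$. So $s_k=\Phi_k$ has a root in $(0,s_{k-1})$.

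Apply the identity $E[\phi'(A)]=E[\phi(S)]-\phi(0)$ to $\phi(t)=P(X_t\geq k)$, whose derivative is $\lambda_{k-1}P(X_t=k-1)$. This gives $\lambda_{k-1}(s_{k-1}-\Phi_k)=\rho[P(X_S\geq k)-s_k^2]$, that is,
\[
\lambda_{k-1}(s_k-\Phi_k)=\rho\left[P(X_S\geq k)-s_{k-1}^2\right].
\]
The derivative of $P(X_S\geq k)$ in $s_k$ is at least $2s_kE[e^{-\lambda_{k-1}S}]$, which is positive for $s_k>0$. So the root is unique, $s_k-\Phi_k$ has a positive derivative there, and (\ref{flow}) holds. \epf

\begin{Pro}\label{P2}
On the set of distributions with second moment at most $M$, the function $\T$ is finite and continuous under weak convergence.
\end{Pro}

\pf If $G_n\rightarrow G$ weakly in this set, then $\Gb_n\rightarrow\Gb$ in $L^1$ by Scheff\'e's lemma. So $\Phi_k(s;G_n)\rightarrow\Phi_k(s;G)$ uniformly in $s$, and each $s_k$ converges by uniqueness. To control the tail, note that
\[
s_{i+1}-\rho s_{i+1}^2=\rho P(X_0\leq i<X_A)=\rho\lambda_iE\int_0^A\mathbf{1}\{X_t=i\}\,dt.
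\]
Sum over $i\geq K$, and use $\lambda_i\leq2\rho s_K$ and $E[A]\leq M/2$. We obtain
\[
(1-\rho^2)\sum_{k>K}s_k\leq\rho^2Ms_K.
\]
The case $K=1$ bounds $\sum_ks_k$ uniformly. Hence $s_K=O(1/K)$ uniformly, and the tails are uniformly small. \epf

\section{A Comparison Theorem}

In this section, we compute how $s_2+\cdots+s_K$ responds to a change in $G$. We show that the response is the expectation of an increasing concave function of $A$, and the comparison theorem follows.

Fix $G$, its fixed point $s$, and an integer $K\geq2$. Put
\[
\sigma_k=\rho s_k\in(0,1),\qquad p_k=\sigma_k-\sigma_{k+1},\qquad
q_k(t)=\rho^2\int_0^\infty P(X_x=k)\,\Gb(x+t)\,dx.
\]
Then $\lambda_k=\sigma_k+\sigma_{k+1}$. The function $q_k$ is integrable and nonincreasing, and $q_k(0)=p_k$ by (\ref{fp}). For $k\geq2$ we have $\rho^2P(X_0=k)=\lambda_kp_k$. Writing $q_k(t)=\rho^2\int_t^\infty P(X_{x-t}=k)\Gb(x)dx$ and using the forward equation of $X$, we see that $q_k$ is absolutely continuous, with
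\begin{equation}
q_k'=\lambda_kq_k-\lambda_{k-1}q_{k-1}-\lambda_kp_k\Gb\qquad(k\geq2). \label{q}
\end{equation}

Take any nonnegative weights $w_2,\ldots,w_K$, and let $w_k=0$ for $k>K$. For $k\geq1$, define
\[
\gamma_k=\lambda_kw_{k+1},\qquad h_k(t)=E_k[\gamma_{X_t}],\qquad
\eta_k=E[h_k(A)],\qquad c_k=\int_0^\infty q_kh_k\,dt .
\]
All four vanish for $k\geq K$. For $W(i)=\sum_{2\leq k\leq i}w_k$, the forward and backward equations give $h_i=U_i'=\lambda_i(U_{i+1}-U_i)$. The variable $s_k$ enters $X$ through $P(X_0\geq k)$, $\lambda_{k-1}$ and $\lambda_k$. Hence (\ref{duh}) gives
\[
\sum_{i=k}^Kw_i\frac{\partial\Phi_i}{\partial s_k}
=\frac{2\sigma_k\eta_{k-1}}{\lambda_{k-1}}+\frac{c_{k-1}}{\lambda_{k-1}}+\frac{c_k}{\lambda_k}.
\]
The \emph{adjoint equations} $w_k=1+\sum_{i=k}^Kw_i\,\partial\Phi_i/\partial s_k$ therefore read
\begin{equation}
\gamma_{k-1}=F_k(\gamma):=\lambda_{k-1}+2\sigma_k\eta_{k-1}+c_{k-1}+\frac{\lambda_{k-1}}{\lambda_k}c_k\qquad(2\leq k\leq K). \label{adj}
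\end{equation}
Here $F_k$ is an affine function of $\gamma_{k-1},\gamma_k,\ldots$ with nonnegative coefficients, and the coefficient of $\gamma_{k-1}$ is $\partial\Phi_k/\partial s_k<1$. So (\ref{adj}) can be solved backwards from $k=K$. The solution is unique, and $\gamma_1,\ldots,\gamma_{K-1}$ are positive.

The following lemma relates neighboring levels. It does not assume (\ref{adj}).

\begin{Lem}\label{L1}
Let $k\geq2$, and let the weights be nonnegative.

(a) $\lambda_{k-1}c_{k-1}-\lambda_kc_k\geq\lambda_kp_k(w_k-\eta_{k-1})$.

(b) If $\gamma_{k-1}\geq\gamma_k\geq\cdots$, then $\eta_{k-1}\geq\eta_k$ and
\[
\lambda_{k-1}c_{k-1}-\lambda_kc_k\leq p_k(\gamma_{k-1}-\lambda_k\eta_{k-1}).
\]

(c) $\lambda_kp_k\leq e^{\lambda_k}\lambda_{k-1}p_{k-1}$.
\end{Lem}

\pf Let $J=\int_0^\infty(-q_k')h_{k-1}\,dt\geq0$. Multiplying (\ref{q}) by $h_{k-1}$ and integrating, we get
\[
\lambda_{k-1}c_{k-1}-\lambda_kc_k=\lambda_k\int_0^\infty q_k(h_{k-1}-h_k)\,dt+J-\lambda_kp_k\eta_{k-1}.
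\]
Since $h_{k-1}-h_k=-h_{k-1}'/\lambda_{k-1}$, integration by parts shows that the integral equals $(p_k\gamma_{k-1}-J)/\lambda_{k-1}$. Thus
\[
\lambda_{k-1}c_{k-1}-\lambda_kc_k=\lambda_kp_k(w_k-\eta_{k-1})+\Big(1-\frac{\lambda_k}{\lambda_{k-1}}\Big)J,
\]
which gives (a). Under the hypothesis of (b), $h_{k-1}$ is nonincreasing in $t$. Hence $h_{k-1}\geq h_k$ and $J\leq p_k\gamma_{k-1}$, which gives (b). For (c), multiply (\ref{q}) by $e^{-\lambda_kt}$ and integrate:
\[
p_k=\int_0^\infty e^{-\lambda_kt}\big(\lambda_{k-1}q_{k-1}+\lambda_kp_k\Gb\big)dt
\leq\frac{\lambda_{k-1}p_{k-1}}{\lambda_k}+p_k\big(1-E[e^{-\lambda_kS}]\big).
\]
Now use $E[e^{-\lambda_kS}]\geq e^{-\lambda_k}$, which is Jensen's inequality. \epf

The next proposition is the main step. In its proof, monotonicity of $\gamma$ and an upper bound on $c_k$ are established together, since each needs the other.

\begin{Pro}\label{P3}
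The solution of (\ref{adj}) is nonincreasing. Moreover, $\gamma_{k-1}-\gamma_k\geq p_k/16$ for $2\leq k<K$.
\end{Pro}

\pf We prove by backward induction on $k$ that
\begin{equation}
\gamma_k\geq\gamma_{k+1}\geq\cdots\qquad\text{and}\qquad
c_i\leq\sigma_{i+1}\big(\tfrac52+\eta_i\big)\ \text{ for all }i\geq k. \label{ind}
\end{equation}
This is trivial for $k=K$. Assume it for some $k$ with $2\leq k\leq K$, and write
\[
y=\sigma_k,\quad z=\sigma_{k+1},\quad a=\lambda_{k-1}\geq2y,\quad b=\lambda_k=y+z,\quad p=p_k=y-z.
\]
Steps 1 to 3 show that $\gamma_{k-1}\geq\gamma_k$. This is clear when $k=K$, so in these steps we assume $k<K$. Step 4 bounds $c_{k-1}$.

\medskip\noindent\emph{Step 1: a lower bound for $\gamma_{k-1}-\gamma_k$.} Put
\[
\eta=\eta_k,\quad B=\frac{c_k}{\lambda_k},\quad C=\frac{c_{k+1}}{\lambda_{k+1}},\quad \delta=\frac pb\in(0,1),\quad u=\frac ba .
\]
Then $2y=b(1+\delta)$ and $2z=b(1-\delta)$. In particular $u\leq1/(1+\delta)$, and so $\delta u^2\leq1/4$. Equation (\ref{adj}) at level $k+1$ says that
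\begin{equation}
w_{k+1}=\gamma_k/b=1+B+C+(1-\delta)\eta. \label{gk}
\end{equation}
Let $\tilde\gamma$ be $\gamma$ with the entry $\gamma_{k-1}$ replaced by $\gamma_k$. Let $\tilde\eta$ be the corresponding value of $\eta_{k-1}$, and put $\Theta=(F_k(\tilde\gamma)-\gamma_k)/b$. Since $F_k$ is affine,
\[
\gamma_{k-1}-\gamma_k=\frac{b\,\Theta}{1-\partial\Phi_k/\partial s_k}.
\]
It therefore suffices to show that $\Theta\geq\delta/16$.

Lemma \ref{L1}(a), applied to $\tilde\gamma$, gives
\[
F_k(\tilde\gamma)\geq a+2y\tilde\eta+\frac{bp}{a}\Big(\frac{\gamma_k}a-\tilde\eta\Big)+\Big(a+\frac{b^2}a\Big)B.
\]
The coefficient $2y-bp/a$ of $\tilde\eta$ is positive, and $\tilde\eta\geq\eta$ by Lemma \ref{L1}(b). Also $a+b^2/a\geq2b$. Inserting (\ref{gk}) and dropping the term $\delta u^2B\geq0$, we obtain
\begin{equation}
\Theta\geq\frac{1-u}u+\delta u^2(1+C)+\delta\eta\big(2-u+(1-\delta)u^2\big)-(C-B). \label{th}
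\end{equation}

\medskip\noindent\emph{Step 2: an upper bound for $C-B$.} Put
\[
r=\frac{\sigma_{k+2}}{z}\in(0,1),\qquad \kappa=\frac r{1+r},\qquad
f=\frac{\lambda_{k+1}p_{k+1}}{b^2}=\frac{(1-\delta)^2(1-r^2)}4 .
\]
By (\ref{ind}), Lemma \ref{L1}(b,c) and $\lambda_{k+1}=z(1+r)\leq1+r$, we have
\begin{equation}
C\leq\kappa\big(\tfrac52+\eta\big),\qquad f\leq e^{1+r}\delta. \label{Cf}
\end{equation}
Lemma \ref{L1}(a) at level $k+1$ and (\ref{gk}) give
\[
B-(\lambda_{k+1}/b)^2C\geq f(1+B+C-\delta\eta).
\]
Since $\lambda_{k+1}+p_{k+1}=b(1-\delta)$, we have $1-2f-(\lambda_{k+1}/b)^2=\delta(2-\delta)+(p_{k+1}/b)^2$. So the last inequality can be written as
\[
(1-f)(C-B)\leq\Big(\delta(2-\delta)+f\,\frac{1-r}{1+r}\Big)C-f+f\delta\eta.
\]
Let $\chi=r(1-r)/(1+r)^2$. Then $\chi\leq1/8$, because $(1+r)^2-8r(1-r)=(1-3r)^2$. Also $e^{1+r}\chi\leq0.51$. Indeed, the logarithm of $e^{1+r}\chi$ has second derivative at most $-6$ on $(0,1)$ and first derivative $-1/3$ at $r=1/2$, so that $e^{1+r}\chi\leq\frac19e^{3/2}e^{1/108}<0.51$. Hence (\ref{Cf}) gives
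\[
f\,\frac{1-r}{1+r}\,C\leq f\chi\big(\tfrac52+\eta\big)\leq\tfrac5{16}f+0.51\,\delta\eta,
\]
and therefore
\begin{equation}
C-B\leq\frac{\delta(2-\delta)C+\delta\eta\,(0.51+f)}{1-f}-\frac{11}{16}f. \label{CB}
\end{equation}

\medskip\noindent\emph{Step 3: two elementary inequalities.} Insert (\ref{CB}) into (\ref{th}). The resulting coefficient of $C$ is negative, so we may replace $C$ by its upper bound in (\ref{Cf}). This gives $\Theta\geq\Theta_0+\delta\eta\,\Theta_1$, where
\begin{align*}
\Theta_0&=\frac{1-u}u+\delta u^2+\frac{11}{16}f-\frac52\kappa\delta\Big(\frac{2-\delta}{1-f}-u^2\Big),\\
\Theta_1&=2-u(1-u)+(\kappa-\delta)u^2-\frac{(2-\delta)\kappa+0.51+f}{1-f}.
\end{align*}

We first show that $\Theta_0\geq\delta/16$. We have $1-2\kappa=(1-r)/(1+r)\geq(1-r^2)/4\geq f$, that is, $\kappa\leq(1-f)/2$. Together with $\delta u^2\leq1/4$, this gives
\[
\Theta_0\geq\frac{1-u}u+\frac94\delta u^2-\frac54\delta(2-\delta).
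\]
The right side decreases in $u$ on $(0,1/(1+\delta)]$, since there $\frac92\delta u^3\leq\frac92\cdot\frac4{27}<1$. Hence
\[
\Theta_0\geq\delta\,\frac{9-(6-5\delta)(1+\delta)^2}{4(1+\delta)^2}\geq\frac\delta{16},
\]
because $(6-5\delta)(1+\delta)^2$ is largest at $\delta=7/15$, where it is less than $8$.

We next show that $\Theta_1\geq0$. If $\kappa\geq\delta$, the first three terms of $\Theta_1$ add up to at least $7/4$, and it suffices to check that $2\kappa+\frac{11}4f\leq1.24$. Since $2\kappa\leq(2+8r)/9$, we have
\[
2\kappa+\frac{11}4f\leq\frac{2+8r}9+\frac{11}{16}(1-r^2)\leq\frac29+\frac{11}{16}+\frac{256}{891}<1.2 .
\]
If $\kappa<\delta$, those three terms add up to at least $7/4-\delta u^2\geq3/2$, and it suffices to check that $(2-\delta)\kappa+\frac52f\leq0.99$. In this case
\[
(2-\delta)\kappa+\frac52f\leq(2-\delta)\min\{\delta,\tfrac12\}+\frac58(1-\delta)^2\leq\frac{29}{32},
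\]
the middle expression being largest at $\delta=1/2$. Thus $\Theta\geq\delta/16$, and $\gamma_{k-1}-\gamma_k\geq p/16$.

\medskip\noindent\emph{Step 4: the bound on $c_{k-1}$.} We now know that $\gamma_{k-1}\geq\gamma_k\geq\cdots$, so Lemma \ref{L1}(b) applies. Substituting (\ref{adj}) for $\gamma_{k-1}$ in it gives
\[
(a-p)c_{k-1}\leq\Big(b+\frac{ap}b\Big)c_k+ap+p^2\eta_{k-1}.
\]
Let $L=\frac52+\eta_{k-1}$. Then $c_k\leq zL$ by (\ref{ind}), since $\eta_k\leq\eta_{k-1}$. Direct expansion gives
\[
y(a-p)-z\Big(b+\frac{ap}b\Big)=\frac{(y^2+z^2)(a-b)}b=:Z.
\]
So $c_{k-1}\leq yL$ follows once we show that $\frac52Z\geq ap$ and $Z\geq p^2$. The first holds because $a-b\geq ap/(2y)$ and $5(y^2+z^2)-4yb=(y-2z)^2+z^2\geq0$. The second holds because $a-b\geq p$ and $y^2+z^2\geq bp$. This proves (\ref{ind}) for $k-1$. \epf

For distributions $G$ and $G'$ with stationary excesses $A$ and $A'$, we write $G\preceq G'$ if
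\[
\Delta(t):=E[\min\{A',t\}]-E[\min\{A,t\}]\geq0\qquad\text{for all }t\geq0.
\]
This is the increasing concave order between $A$ and $A'$. Unlike the convex order between service times, which implies it, it can compare distinct distributions with equal variance.

\begin{The}\label{T1}
Let $d=2$ and $0<\rho<1$. If $G\preceq G'$, then
\[
\sum_{k=1}^Ks_k(G)\leq\sum_{k=1}^Ks_k(G')\qquad\text{for every }K,
\]
and so $\T(G)\leq\T(G')$. The last inequality is strict if $G\neq G'$ and $\T(G)<\infty$.
\end{The}

\pf Let $K\geq2$ and $G_\vartheta=(1-\vartheta)G+\vartheta G'$ for $0\leq\vartheta\leq1$. The functions $\Phi_k(s;G_\vartheta)$ are affine in $\vartheta$. The Jacobian of $(s_k-\Phi_k)_{2\leq k\leq K}$ is triangular, with a positive diagonal by Proposition \ref{P1}. By the implicit function theorem and uniqueness, $s_2,\ldots,s_K$ are continuously differentiable in $\vartheta$.

For a given $\vartheta$, let $w$ and $\gamma$ solve the adjoint equations for $G_\vartheta$, and put $\psi(t)=\sum_kw_kP(X_t\geq k)$. Differentiate (\ref{fp}) in $\vartheta$, multiply by $w_k$ and sum over $k$. This gives
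\[
\frac d{d\vartheta}\sum_{k=2}^Ks_k=\rho\big(E[\psi(A')]-E[\psi(A)]\big)=\rho\int_0^\infty\psi'(t)\Delta'(t)\,dt.
\]
Let $\tau_i=\inf\{t\geq0:X_t>i\}$, which has finite mean. Then
\[
\psi'(t)=E[\gamma_{X_t}]=\sum_{i=1}^{K-1}(\gamma_i-\gamma_{i+1})P(\tau_i>t).
\]
Since $\Delta(0)=0$ and $|\Delta'|\leq1$, we obtain from Proposition \ref{P3} that
\[
\frac d{d\vartheta}\sum_{k=2}^Ks_k=\rho\sum_{i=1}^{K-1}(\gamma_i-\gamma_{i+1})E[\Delta(\tau_i)]\geq0 .
\]
This proves the weak inequalities. For $K\geq3$, the term with $i=1$ is at least
\[
\frac{\rho p_2}{16}(1-s_2^2)\int_0^\infty\lambda_1e^{-\lambda_1t}\Delta(t)\,dt.
\]
This quantity does not depend on $K$. It is positive when $G\neq G'$, because $\Delta$ is then continuous, nonnegative and not identically zero. Integrating over $\vartheta$ and letting $K\rightarrow\infty$ gives the strict inequality. \epf

\section{Extremal Service Time Distributions}

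In this section, we use Theorem \ref{T1} to solve the moment problem, and then examine the PH fit of order 2.

For $M>1$, let $\mathcal{G}_M$ be the set of distributions on $[0,\infty)$ with mean $1$ and second moment $M$. For $H\geq M$, let $G_{M,H}$ be the distribution with mean $1$ on the two points
\[
x_H=\frac{H-M}{H-1}\qquad\text{and}\qquad H.
\]
It belongs to $\mathcal{G}_M$. We have $G_{M,M}=G_M^*$, and $G_{M,H}\rightarrow G_{\det}$ weakly as $H\rightarrow\infty$. The next lemma is a classical case of the Markov--Krein theorem \cite{KS}.

\begin{Lem}\label{L2}
Let $\phi\geq0$ have a continuous concave derivative on $[0,\infty)$, and let $G\in\mathcal{G}_M$. Then $\int\phi\,dG\leq\int\phi\,dG_M^*$. If $G$ is supported on $[0,H]$, then also $\int\phi\,dG\geq\int\phi\,dG_{M,H}$.
\end{Lem}

\pf The third divided differences of $\phi$ are nonpositive. Let $Q$ be the quadratic that interpolates $\phi$ at the nodes $0,M,M$. Then $\phi(x)-Q(x)$ is a nonpositive multiple of $x(x-M)^2$, so $\int\phi\,dG\leq\int Q\,dG=\int Q\,dG_M^*=\int\phi\,dG_M^*$. For the second claim, use the nodes $x_H,x_H,H$. \epf

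\begin{The}\label{T2}
Let $d=2$, $0<\rho<1$ and $M>1$.

(a) For every $G\in\mathcal{G}_M$ we have $\T(G)\leq\T(G_M^*)$, with equality only for $G=G_M^*$.

(b) If $G\in\mathcal{G}_M$ is supported on $[0,H]$, then $\T(G)\geq\T(G_{M,H})$, with equality only for $G=G_{M,H}$.

(c) The set of values of $\T$ on $\mathcal{G}_M$ is the interval $(\T(G_{\det}),\T(G_M^*)]$.

(d) For every $m_3>M^2$, the supremum of $\T$ over the PH distributions with first three moments $1,M,m_3$ equals $\T(G_M^*)$.

(e) $\T(G_M^*)\geq\frac23\rho^2M$.
\end{The}

Part (d) covers every feasible finite third moment except $m_3=M^2$, which only $G_M^*$ has.

\medskip
\pf We have $E[\min\{A,t\}]=E[\phi_t(S)]$, where $\phi_t(x)=\int_0^x\min\{v,t\}\,dv$ has a concave derivative. So Lemma \ref{L2} gives $G\preceq G_M^*$, and it gives $G_{M,H}\preceq G$ in case (b). Parts (a) and (b) now follow from Theorem \ref{T1} and Proposition \ref{P2}.

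The function $\phi_t$ is also convex, so $G_{\det}\preceq G$ by Jensen's inequality, and $\T(G_{\det})<\T(G)$. By Proposition \ref{P2}, $\T(G_{M,H})$ is continuous in $H\in[M,\infty)$ and tends to $\T(G_{\det})$. This proves (c).

For (d), let $N>1$ and $R>N^2$. For a large integer $l$, let $\nu$ be the distribution with mean $N$ on the two points $N-(R-N^2)/(l-N)$ and $l$. Its second moment is $R$. Let $Y_l$ have mass $\nu(\{x\})/x$ at each of these two points $x$. These masses add up to $1/N+o(1)<1$, and we put the rest at $0$. Then $Y_l$ has moments $1,N,R$, and its distribution tends weakly to $G_N^*$. Now take
\begin{equation}
S_l=\big(l^{-1}+(1-l^{-1})Y_l\big)\,\Gamma_l, \label{Sl}
\end{equation}
where $\Gamma_l$ is an independent Erlang variable of order $l$ and mean $1$. This is a mixture of three Erlang distributions, so it is of phase type. The conditions $E[S_l^2]=M$ and $E[S_l^3]=m_3$ form a triangular linear system for $(N,R)$, whose solution tends to $(M,m_3)$ as $l\rightarrow\infty$. With this choice of $(N,R)$, the construction is valid for large $l$, and the distribution of $S_l$ tends weakly to $G_M^*$. Proposition \ref{P2} and part (a) give (d).

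For (e), consider any $G$ with $P(S>0)=\varepsilon$. By (\ref{flow}), $s_k^2\leq s_{k+1}^2+\varepsilon$, so $s_k^2\geq\rho^2-(k-1)\varepsilon$. Hence
\begin{equation}
\T(G)\geq\frac1\rho\int_0^{\rho^2/\varepsilon}\sqrt{\rho^2-\varepsilon x}\,dx=\frac{2\rho^2}{3\varepsilon}. \label{low}
\end{equation}
For $G_M^*$ we have $\varepsilon=1/M$. \epf

We turn to the approximation proposed in \cite{LLW}, for service times whose squared coefficient of variation exceeds one, that is, for $M>2$. A PH distribution of order 2 with moments $1,M,m_3$ then exists exactly when $m_3>\frac32M^2$ \cite{TH}. It is unique, since its Laplace transform is the $[1/2]$ Pad\'e approximant determined by these moments. We denote it by $P_{M,m_3}$. Recall that exponential service gives $s_k=\rho^{2^k-1}$ \cite{Mit,VDK}, and so the expected sojourn time
\[
\T_{\exp}=\sum_{k\geq1}\rho^{2^k-2}.
\]

\begin{The}\label{T3}
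Let $d=2$, $0<\rho<1$ and $M>2$. Then $\T(P_{M,m_3})$ is strictly decreasing in $m_3\in(\frac32M^2,\infty)$, and it tends to $\T_{\exp}$ as $m_3\rightarrow\infty$. For each such $m_3$, the supremum of $\T$ over the hyper-exponential distributions of order 3 with moments $1,M,m_3$ is at least $\rho^2M/3$.

Consequently, at every fixed load, the ratio of the expected sojourn time to that of the three-moment fit of order 2 is unbounded over the hyper-exponential distributions of order 3.
\end{The}

\pf Put $N=M/2$. For $H>N$, let $Y$ have distribution $G_{N,H}$, and let $\xi$ be an independent exponential variable with mean $1$. Then $Y\xi$ is hyper-exponential of order 2, with moments $1$, $M$ and
\[
m_3=6E[Y^3]=6\Big[(N-1)\Big(H+\frac{H-N}{H-1}\Big)+N\Big].
\]
This increases strictly from $\frac32M^2$ to $\infty$ as $H$ runs over $(N,\infty)$. So these distributions are exactly the $P_{M,m_3}$.

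The function $x\mapsto E[\phi_t(x\xi)]$ has the concave derivative $E[\xi\min\{x\xi,t\}]$. If $H<H'$, then $G_{N,H}$ is supported on $[0,H']$. So Lemma \ref{L2} gives $P_{M,m_3'}\preceq P_{M,m_3}$ for the corresponding moments $m_3<m_3'$, and Theorem \ref{T1} gives the strict decrease. As $H\rightarrow\infty$, $Y\xi$ tends to $\xi$ in distribution, and Proposition \ref{P2} gives the limit.

Next, replace $\Gamma_l$ by $\xi$ in (\ref{Sl}), and again choose the moments of $Y_l$ so that $S_l$ has moments $1,M,m_3$. The second and third moments of $Y_l$ now tend to $M/2>1$ and $m_3/6>(M/2)^2$, so the construction is valid for large $l$. Each $S_l$ is hyper-exponential of order 3, and the weak limit is positive with probability $2/M$. Proposition \ref{P2} and (\ref{low}) give the bound $\rho^2M/3$. For the last statement, choose first $M$ and then $m_3$ large. \epf

\begin{Rem}
Placing a small mass far out to change a higher moment is the device used in \cite{GHDZ} for the M/G/$K$ queue. Every distribution in Theorem \ref{T3} has decreasing hazard rate, so its fixed point is the limit of the stationary $n$-server queue length distribution \cite{BLP12}. PH approximation as such remains valid: by Proposition \ref{P2}, approximations that converge weakly, with mean one and bounded second moments, give the right value of $\T$ in the limit. Matching three moments is not enough to ensure this.
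\end{Rem}

\section{Numerical examples}

In this section, we illustrate the size of the effects. The rounded values below are not used in any proof.

\medskip\noindent\textbf{Example one} (Moderate variance) Let $\rho=0.5$ and $M=2$, the second moment of the exponential distribution. For $G_M^*$, Equation (\ref{flow}) becomes
\[
\Big(1-\frac1M\Big)s_{k+1}^2+\frac1MP(X_M\geq k+1)=s_k^2,
\]
which is one scalar equation for each new level. The case $M=1$ of this equation gives $G_{\det}$. Table \ref{tab} lists the results.

\begin{table}[htb]
\caption{The fixed point and the expected sojourn time at $\rho=0.5$}
\label{tab}\centering
\begin{tabular}{|c||c|c|c|}
\hline
Distribution & $s_2$ & $s_3$ & $\T$ \\ \hline\hline
$G_{\det}$ & 0.0665 & 0.0008 & 1.135 \\ \hline
Exponential & 0.1250 & 0.0078 & 1.266 \\ \hline
$G_2^*$ & 0.1372 & 0.0069 & 1.288 \\ \hline
\end{tabular}
\end{table}

By Theorem \ref{T2}(c), the expected sojourn times of the distributions with mean one and variance one fill the interval from about $1.135$ to about $1.288$. The worst distribution has a smaller $s_3$ than the exponential one. This illustrates why Theorem \ref{T1} compares partial sums and not single levels.

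\medskip\noindent\textbf{Example two} (High variance) Let $\rho=0.9$ and $M=30$. As $m_3$ grows, the order 2 fit predicts values that decrease to $\T_{\exp}\approx2.614$. By Theorem \ref{T2}(d,e), the supremum over the PH distributions with the same three moments is at least $16.2$ for every $m_3$. So for large $m_3$ the fit can be too low by a factor of more than six.

\section{Concluding remarks}

For the mean-field supermarket model with two choices, we have found the exact range of the expected sojourn time given two moments of the service time, at every load below one. The value $\T(G_M^*)$ is the best upper bound that two or three moments can provide, and the three-moment fit of order 2 may lie far below it.

Three questions are not settled here. The first is whether $G_M^*$ is the worst distribution for $d\geq3$; our proof of Proposition \ref{P3} uses the identity $\lambda_k=\sigma_k+\sigma_{k+1}$, which is special to two choices. The second is the smallest expected sojourn time given three moments, for which the conjecture of \cite{GO} suggests the two-point distribution with those moments. The third is whether the comparison holds for a finite number of servers.

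\end{document}
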